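# Randomized solutions of nonconvex constrained problems under heavy-tailed noise: Slater's condition suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex problems with $m$ expectation equality constraints, Lipschitz derivatives and an objective bounded below. The oracle errors have bounded $p$th moments, $p\in(1,2]$, and we put $q=p/(p-1)$. We show that a Slater condition can replace all regularity assumptions on the constraint Jacobian, provided the solution may be randomized. The condition is that $O(m)$ given points have constraint values whose convex hull contains the ball of radius $r\le1$ about the origin. For inequality constraints, one strictly feasible point suffices.

With high probability, our method returns a distribution on at most $m+1$ points and one bounded multiplier. The mean constraint value and the mean stationarity residual are both at most $\epsilon$. The method uses $\tilde O(m\,r^{-1-q}\epsilon^{-2-q})$ samples, or $\tilde O(m\,r^{-q}\epsilon^{-1-q})$ under mean $p$th-moment smoothness. For $m\ge2$, small $\epsilon/r$ and unrestricted dimension, both bounds are optimal in $m$, $r$ and $\epsilon$, up to one logarithm, among methods that evaluate each sample at no more than two points.

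For bounded constraint functions, we also draw from a distribution that is exactly feasible on average. Each draw uses finitely many samples almost surely, and we determine the optimal growth of the truncated mean cost. In the worst case the expected cost is necessarily infinite.

**Keywords** Nonconvex constrained optimization, randomized solution, Slater condition, heavy-tailed noise, sample complexity

## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in X}\ f(x):=\mathbb E[F(x;\xi)]\quad\text{s.t.}\quad c(x):=\mathbb E[C(x;\zeta)]=0,\tag{1.1}$$
where $X\subseteq\mathbb R^n$ is closed and convex, $c$ has $m$ components, and $f$ and $c$ may be nonconvex. Han, Wang, Xu and Zhang [1] studied the case $X=\mathbb R^n_{\ge0}$. We keep their noise model and also allow $p=2$. The oracles are unbiased, and
$$\mathbb E\|\nabla F-\nabla f\|^p\le V_f^p,\qquad \mathbb E\|C-c\|^p\le V_c^p,\qquad \mathbb E\|\nabla C-\nabla c\|_F^p\le V_J^p\tag{1.2}$$
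at every point of $X$.

Complexity bounds for KKT points of (1.1) usually assume that the constraints are regular wherever the algorithm goes. The normalized-step SQP method of [1] needs a feasibility error bound and a near-active linear independence constraint qualification (LICQ) at every iterate. Shi and Wang [2] assume a strong Mangasarian–Fromovitz condition. Cui et al. [3] reach $O(\epsilon^{-3})$ samples for $p=2$ under strong LICQ, mean-squared smoothness and Lipschitz Hessians. The recent penalty method [4] also assumes constraint regularity; see [5] for another heavy-tailed SQP method. For inequalities, the conditions in [6, 7] are stronger than strict feasibility, and without a constraint qualification [8] obtains Fritz John points. In convex programming, by contrast, one Slater point is enough.

Expectation constraints have a natural meaning for a randomized decision. An insurer can issue several contracts in fixed proportions, and a classifier can be drawn at random for each user. This leads to the problem
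$$\min_\pi\ \mathbb E_\pi f\quad\text{s.t.}\quad \mathbb E_\pi c=0\tag{1.3}$$
over distributions $\pi$ on $X$. Randomized solutions are standard in constrained learning [9, 10, 11], and [10] reduces their support to $m+1$ points. The nonconvex guarantees in those works need approximate *global* minimization of the Lagrangian, as does classical generalized linear programming [12]. Methods that move and reweight particles are studied in [13] for convex functionals of a measure. We are not aware of an earlier sample complexity bound for local solutions of (1.3) under Slater's condition alone.

For unconstrained problems under heavy-tailed noise, the optimal orders are $\epsilon^{-2-q}$ and, under mean smoothness, $\epsilon^{-1-q}$ [14, 15]. We attain both up to a logarithm.

### 1.1 Main Challenges

(1) The points of a solution of (1.3) must share one multiplier. Local minimization of the Lagrangian does not define a concave dual function, so the usual analysis of dual ascent does not apply.

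(2) A step improves the objective by about $\epsilon^2$. Sampling function values to that accuracy would be too expensive. Moreover, the weights are chosen after the estimates are seen and can favor the largest errors.

(3) Weights computed from noisy data are in general not exactly feasible. Exactness requires drawing from weights that are never computed.

### 1.2 Contributions

- **Upper bounds.** Under smoothness, (1.2) and a Slater condition, we compute a randomized $\epsilon$-KKT pair with high probability (Theorems 1–3). There is no rank condition, error bound or merit parameter, and no bound on $\nabla f$, $c$ or $\nabla c$.
- **Lower bounds.** In high dimension, for $m\ge2$ and small $\epsilon/r$, the total sample counts are optimal in $m$, $r$ and $\epsilon$ up to one logarithm, among methods that evaluate each sample at no more than two points (Theorem 4). Under the same assumptions on the problem, finding a single nearly feasible point can take exponentially many queries (Proposition 1).
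- **Exact feasibility.** If $c$ is bounded, one can draw from a distribution with $\mathbb E_\pi c=0$ exactly. The number $N$ of samples per draw satisfies $\mathbb E\min\{N,k\}=O(k^{1/p})$, and this order in $k$ is optimal (Theorems 5 and 6).

| Method | Regularity | Output | Mini-batch | Recursive |
|---|---|---|---|---|
| [1] | error bound and LICQ at all iterates | one point | $\frac{3p-2}{p-1};\ \frac{3p+1}{p-1};\ \frac{3p+1}{p-1}$ | $\frac{2p-1}{p-1};\ \frac{2p+1}{p-1};\ \frac{2p+1}{p-1}$ |
| Algorithm 1 | Slater | $m+1$ points with weights | $\frac{3p-2}{p-1};\ \frac{3p-2}{p-1};\ \frac{2p-1}{p-1}$ | $\frac{2p-1}{p-1};\ \frac{2p-1}{p-1};\ \frac{2p-1}{p-1}$ |

Table 1: Exponents of $1/\epsilon$ for gradients, Jacobians and constraint values, omitting logarithms. The two rows use different solution concepts.

### 1.3 Notations, preliminaries and organization

Norms are Euclidean or spectral unless marked $F$. The set $\mathbb B(r)$ is the closed ball of radius $r$ about the origin. The matrix $\nabla c$ is $n\times m$, and $\mathcal L(x,\lambda):=f(x)+\lambda^\top c(x)$.

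**Assumption 1** On $X$, we have $f\ge f^*>-\infty$, and $\nabla f$ and $\nabla c$ are $L_f$- and $L_J$-Lipschitz.

**Assumption 2** The three oracles are unbiased and satisfy (1.2) with positive constants.

**Assumption 3 (Slater condition)** Points $z_1,\dots,z_K\in X$ and numbers $r,\Delta>0$ are given such that
$$\mathbb B(r)\subseteq\operatorname{conv}\{c(z_1),\dots,c(z_K)\},\qquad \max_jf(z_j)-f^*\le\Delta .$$

The values $c(z_j)$ need not be known. By separation, the inclusion is equivalent to
$$\min_j\lambda^\top c(z_j)\le-r\|\lambda\|\quad\text{for all }\lambda.\tag{1.4}$$
Hence, if each $c(z_j)$ is moved by at most $r/2$, the convex hull still contains $\mathbb B(r/2)$.

**Remark 1** Suppose the constraints are $g(y)\le0$ and every component of $g(y^0)$ is at most $-r$. Write them as $g(y)+s=0$ with $s\ge0$. Then Assumption 3 holds with the $m+1$ points $(y^0,0)$ and $(y^0,\bar s e_j)$, for any $\bar s\ge\|g(y^0)\|_1+r\sqrt m$. Our complexity bounds do not depend on $\bar s$. For example, zero retention is strictly feasible for the risk constraint in the flood insurance model of [1].

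The next two assumptions are used only where stated.

**Assumption 4** For all $x,y\in X$,
$$\mathbb E\|\nabla F(x;\xi)-\nabla F(y;\xi)\|^p\le L_f^p\|x-y\|^p,\qquad \mathbb E\|\nabla C(x;\zeta)-\nabla C(y;\zeta)\|_F^p\le L_J^p\|x-y\|^p.$$

**Assumption 5** Objective values can be sampled, and $\mathbb E|F-f|^p\le V_0^p$ on $X$ for some $V_0>0$.

Put $\operatorname{gap}(x,\mu):=\sup_{y\in X}\mu^\top(x-y)$, which is nonnegative for $x\in X$, and
$$\operatorname{res}(x,\lambda):=\inf_\mu\big\{\|\nabla f(x)+\nabla c(x)\lambda-\mu\|+\operatorname{gap}(x,\mu)\big\}.$$
On the orthant, the gap equals $\mu^\top x$ for $\mu\ge0$ and is infinite otherwise. So $\operatorname{res}$ is the sum of the stationarity and complementarity errors of [1].

**Definition 1** Let $\pi$ be a finitely supported distribution on $X$ and let $\lambda\in\mathbb R^m$. We call $(\pi,\lambda)$ a *randomized $\epsilon$-KKT pair* if
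$$\|\mathbb E_\pi c\|\le\epsilon,\qquad \mathbb E_\pi\operatorname{res}(\cdot,\lambda)\le\epsilon .$$
It is *balanced* if also $\mathbb E_\pi\mathcal L(\cdot,\lambda)\le\mathcal L(y,\lambda)+\epsilon$ for every $y\in\operatorname{supp}\pi\cup\{z_1,\dots,z_K\}$.

These are approximate KKT conditions of (1.3) with respect to the support points and, in the balanced case, their weights. Stationarity errors cannot cancel, because the norm is inside the expectation. For a single point, the first two conditions give Definition 1 of [1] up to a factor of two. The common multiplier also gives, for every feasible $\pi'$,
$$\mathbb E_\pi f-\mathbb E_{\pi'}f\le\mathbb E_\pi\big[\mathcal L(\cdot,\lambda)-\inf_X\mathcal L(\cdot,\lambda)\big]+\epsilon\|\lambda\|.$$

Section 2 presents the method and Section 3 analyzes it. Section 4 proves the upper and lower sample bounds. Section 5 treats exact feasibility, and Section 6 concludes.

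## 2 Algorithm framework

Fix $0<\epsilon\le\min\{1,\Delta\}$ and set
$$\Lambda=\max\Big\{1,\frac{4\Delta}r\Big\},\qquad \ell=\max\{1,L_f+\Lambda L_J\},\qquad \kappa=\frac{\epsilon}{16\ell},$$
$$\gamma=\frac{\kappa\epsilon}2,\qquad \tau=\Big\lceil\frac1\kappa\Big\rceil,\qquad T=\Big\lceil\frac{2\Delta}\gamma\Big\rceil.$$
These choices give $\gamma\le\epsilon/32$, $\ \epsilon/2\le\tau\gamma\le\epsilon$ and $2\Delta\le T\gamma\le3\Delta$.

A *record* consists of a point $x_i\in X$, stored values $\tilde f_i,\tilde c_i$, and derivative estimates $\tilde\nabla f_i,\tilde\nabla c_i$. The *pool* contains $K$ fixed Slater records, one for each $z_j$, and at most $m+1$ working records. Below, $w$ ranges over probability vectors on the pool.

The first subproblem finds the best stored mixture:
$$P_t:=\min_w\ \sum_iw_i\tilde f_i\quad\text{s.t.}\quad\sum_iw_i\tilde c_i=0.\tag{2.1}$$
The second also lets every point take a step of length at most $\kappa$:
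$$Q_t:=\min_{w,\ d_i\in D_i}\ \sum_iw_i(\tilde f_i+\tilde\nabla f_i^\top d_i)\quad\text{s.t.}\quad\sum_iw_i(\tilde c_i+\tilde\nabla c_i^\top d_i)=0,\tag{2.2}$$
where $D_i:=\mathbb B(\kappa)\cap(X-x_i)$. Problem (2.2) is convex in the variables $(w_i,w_id_i)$, and it is a second-order cone program when $X$ is polyhedral. A *multiplier* of (2.2) is a vector $\lambda$ such that
$$\tilde f_i+\lambda^\top\tilde c_i+(\tilde\nabla f_i+\tilde\nabla c_i\lambda)^\top d\ \ge\ Q_t\quad\text{for all }i\text{ and all }d\in D_i.\tag{2.3}$$

Both (2.1) and, for fixed $d_i$, (2.2) are linear programs with $m+1$ equations. We always choose basic optimal weights, so at most $m+1$ of them are positive.

**Algorithm 1**

1. Create the Slater records with fresh estimates $\tilde c_j,\tilde\nabla f_j,\tilde\nabla c_j$. Under Assumption 5, also estimate $\tilde f_j$. Otherwise set $\tilde f_j=0$. Start with no working records.
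2. For $t=1,\dots,T$:
   - (a) Solve (2.1) for weights $w$. Solve (2.2) for weights $w^+$, steps $d_i$ and a multiplier $\lambda$.
   - (b) If $P_t-Q_t\le\gamma$, return $\pi=\sum_iw_i\delta_{x_i}$ and $\lambda$.
   - (c) Replace the working records by one record for each $i$ with $w_i^+>0$. Its point is $x_i+d_i$, and its values are $\tilde f_i+\tilde\nabla f_i^\top d_i$ and $\tilde c_i+\tilde\nabla c_i^\top d_i$. Estimate the derivatives at these points.
   - (d) If $\tau$ divides $t$, *refresh* each working record: replace $\tilde c_i$, and under Assumption 5 also $\tilde f_i$, by a fresh estimate.

The algorithm reports failure if a required solution or multiplier does not exist, or if the loop ends. A Slater record stays in the pool when a copy of it moves.

The scheme is generalized linear programming [12] with columns restricted to local linear models. Bounding the step length follows [1]. Updating stored values by linearization is an idea from compositional optimization [16].

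## 3 Convergence analysis

In this section, Assumptions 1 and 3 hold together with the following condition. Section 4 enforces the condition with high probability.

**Condition 1** Every gradient estimate and every fresh objective value has error at most $e_f=e_0:=\epsilon/64$. Every Jacobian estimate and every fresh constraint value has error at most $e_J=e_c:=\epsilon/(64\Lambda)$.

Let $\bar f$ be the largest stored objective value of a Slater record. Put $\iota=1$ if objective values are sampled and $\iota=0$ otherwise.

**Lemma 1** The subproblems have optimal solutions, and (2.2) has a multiplier. Every multiplier satisfies $\frac r2\|\lambda\|\le\bar f-Q_t$.

*Proof.* Since $e_c\le r/256$, the stored constraint values of the Slater records have $\mathbb B(r/2)$ in their convex hull. Both subproblems are therefore feasible, and compactness gives optimal solutions.

Replace the right-hand side of the equation in (2.2) by $b$. The optimal value is convex in $b$ and finite near $0$, so it has a subgradient $-\lambda$ at $0$. The subgradient inequality, applied to mixtures of one record, is (2.3).

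Finally, some Slater record has $\lambda^\top\tilde c_j\le-\frac r2\|\lambda\|$. Apply (2.3) to it with $d=0$. ∎

**Lemma 2** Consider any record created by the end of iteration $t$, where $0\le t\le T$, before or after a refresh. Then
$$\iota|\tilde f_i-f(x_i)|+\Lambda\|\tilde c_i-c(x_i)\|\le\frac\epsilon{32}+\frac{\tau\gamma}8\le\frac{5\epsilon}{32},\tag{3.1}$$
$$\bar f-\tilde f_i\le\frac{33}{32}\Delta+\frac{t\gamma}8\le\frac32\Delta.\tag{3.2}$$
A refresh changes the stored values by amounts satisfying $|\delta\tilde f_i|+\Lambda\|\delta\tilde c_i\|\le\tau\gamma/4$.

*Proof.* For one step $d$ from $x$, Taylor's inequality and Condition 1 give
$$|f(x+d)-f(x)-\tilde\nabla f^\top d|+\Lambda\|c(x+d)-c(x)-\tilde\nabla c^\top d\|\le\frac{\kappa\epsilon}{32}+\frac{\ell\kappa^2}2=\frac\gamma8 .$$
At most $\tau$ steps separate a record from an ancestor with fresh values, whose error is at most $\epsilon/32$. This proves (3.1). It also bounds the change at a refresh by $\epsilon/16+\tau\gamma/8\le\tau\gamma/4$.

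If $\iota=0$, then $\bar f=0$, and a descendant of $z_j$ satisfies
$$\tilde f_i\ge f(x_i)-f(z_j)-t\gamma/8\ge-\Delta-t\gamma/8.$$
If $\iota=1$, then $\bar f\le f^*+\Delta+\epsilon/64$ and $\tilde f_i\ge f^*-\epsilon/64-t\gamma/8$. In both cases (3.2) follows from $\epsilon\le\Delta$ and $T\gamma\le3\Delta$. ∎

The next lemma takes the place of a constraint qualification. A violation is repaired by moving probability to the Slater points, at a cost proportional to the violation.

**Lemma 3** Suppose iteration $t$ does not return. Then $P_{t+1}\le Q_t$ if there is no refresh, and $P_{t+1}\le Q_t+\tau\gamma/4$ otherwise.

*Proof.* Without a refresh, $w^+$ is feasible for the next problem (2.1) and has value $Q_t$.

After a refresh, let $a$ and $b$ be the $w^+$-averages of the stored objective and constraint values. Lemma 2 gives
$$a+\Lambda\|b\|\le Q_t+\tau\gamma/4.$$
If $b=0$, we are done. Otherwise, take a mixture of Slater records with stored constraint value $-rb/(2\|b\|)$. Give it weight $\theta=\|b\|/(\|b\|+r/2)$, and give $w^+$ weight $1-\theta$. The result is feasible for (2.1). By (3.2), its value is at most
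$$a+\theta(\bar f-a)\le a+\frac{2\|b\|}r\cdot\frac{3\Delta}2\le a+\Lambda\|b\|.\qquad∎$$

**Theorem 1** Under Assumptions 1 and 3 and Condition 1, Algorithm 1 returns a randomized $\epsilon$-KKT pair with at most $m+1$ support points and $\|\lambda\|\le4\Delta/r$. If objective values are sampled, the pair is balanced.

*Proof.* *Termination.* Suppose no iteration returns, so that $Q_t<P_t-\gamma$ for all $t\le T$. We have $P_1\le\bar f$, and there are at most $T/\tau$ refreshes. Lemma 3 gives
$$P_{T+1}\le\bar f-\tfrac34T\gamma.$$
On the other hand, (3.2) gives $P_{T+1}\ge\bar f-\frac{33}{32}\Delta-\frac18T\gamma$. Hence $\frac58T\gamma\le\frac{33}{32}\Delta$, which contradicts $T\gamma\ge2\Delta$.

*Multiplier and feasibility.* Consider the iteration that returns. By Lemma 1 and (3.2),
$$\tfrac r2\|\lambda\|\le\bar f-P_t+\gamma\le2\Delta.$$
In particular, $\|\lambda\|\le\Lambda$. Since $\sum_iw_i\tilde c_i=0$, (3.1) gives $\|\mathbb E_\pi c\|\le\epsilon$.

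*Stationarity.* Write $\tilde{\mathcal L}_i=\tilde f_i+\lambda^\top\tilde c_i$ and $g_i=\tilde\nabla f_i+\tilde\nabla c_i\lambda$. By (2.3) and Lemma 6, there are vectors $\mu_i$ with
$$\kappa\|g_i-\mu_i\|+\operatorname{gap}(x_i,\mu_i)\le\tilde{\mathcal L}_i-Q_t.\tag{3.3}$$
Average (3.3) with the weights $w$. Because $\sum_iw_i\tilde{\mathcal L}_i=P_t$, the right-hand side averages to at most $\gamma=\kappa\epsilon/2$. Also $\kappa\le1$ and $\|g_i-\nabla_x\mathcal L(x_i,\lambda)\|\le\epsilon/32$. Therefore $\mathbb E_\pi\operatorname{res}(\cdot,\lambda)\le\epsilon/2+\epsilon/32$.

*Balance.* Inequality (3.3) gives $\tilde{\mathcal L}_i\ge P_t-\gamma$ for every record in the pool. If $\iota=1$, then (3.1) gives $|\tilde{\mathcal L}_i-\mathcal L(x_i,\lambda)|\le5\epsilon/32$. The balance condition thus holds with error $\gamma+10\epsilon/32\le\epsilon$. ∎

## 4 Sample Complexity Analysis

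The weights depend on the estimates, so all estimates must be accurate simultaneously. We keep an even number $G$ of copies of each estimate and combine them by the median rule of Nemirovski and Yudin [17]. For each copy, take the smallest ball centered there that contains more than $G/2$ copies. Report a copy whose ball is smallest. Matrices are measured in the Frobenius norm.

The next lemma allows all copies to follow one trajectory that depends on them.

**Lemma 4** Let $E^g=\sum_{s=0}^kY_s^g$ be the error of copy $g$, where the $Y_s^g$ are adapted to a filtration $(\mathcal G_s)_{s\ge-1}$. Suppose that, given $\mathcal G_{s-1}$, the vectors $Y_s^1,\dots,Y_s^G$ are independent and centered, with $p$th moments at most a constant $a_s$. If $2\sum_sa_s\le(e/48)^p$, then the reported error exceeds $e$ with probability at most $2^{-G}$.

*Proof.* Define
$$Z_s^g=\Big\|\sum_{i\le s}Y_i^g\Big\|^p+2\sum_{i>s}a_i.$$
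By Lemma 7, this is a nonnegative supermartingale. By conditional independence, so is $\prod_{g\in I}Z_s^g$ for every set $I$ of $G/2$ copies. Hence $\mathbb E\prod_{g\in I}\|E^g\|^p\le(e/48)^{pG/2}$.

By Markov's inequality, all copies in $I$ have error above $e/3$ with probability at most $16^{-G/2}$. There are at most $2^G$ sets $I$. So, with probability at least $1-2^{-G}$, more than half of the copies have error at most $e/3$.

In that event the reported ball has radius at most $2e/3$ and contains one of these copies. Its center therefore has error at most $e$. ∎

For a failure probability $\delta\in(0,1)$, let $G$ be the least even integer with
$$2^G\ge4(K+m+1)(T+1)(\tau+1)/\delta.$$
For $i\in\{0,f,c,J\}$, each copy of a fresh estimate is a mean of
$$B_i=\lceil(384V_i/e_i)^q\rceil$$
new samples. By Lemma 7, its error has $p$th moment at most
$$a_0=2V_i^pB_i^{1-p}\le\tfrac14(e_i/48)^p.\tag{4.1}$$

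In the $O(\cdot)$ bounds below, we assume $K=O(m)$ and $r\le1$. The hidden constants depend only on $p$, $\Delta$, the bound on $K/m$, and the Lipschitz and moment bounds. Thus $\Lambda,\ell=O(1/r)$ and $T=O(r^{-1}\epsilon^{-2})$.

### 4.1 Complexity bounds with mini-batch estimation

Here every derivative estimate is fresh.

**Theorem 2** Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 with mini-batch estimation returns a randomized $\epsilon$-KKT pair with at most $m+1$ support points and $\|\lambda\|\le4\Delta/r$. The numbers of gradient, Jacobian and constraint-value evaluations satisfy
$$N_i\le G\big(K+(m+1)T\big)B_i\quad(i=f,J),\qquad N_c\le G\Big(K+\frac{6(m+1)\Delta}\epsilon\Big)B_c.$$
Their total is
$$O\Big(m\,r^{-1-q}\epsilon^{-2-q}\log\frac m{r\epsilon\delta}\Big).$$
Under Assumption 5 the pair is also balanced, and the total has the same order.

*Proof.* By (4.1), Lemma 4 with $k=0$ and a union bound, Condition 1 holds with probability at least $1-\delta$. Theorem 1 then applies. Each iteration creates at most $m+1$ records, and there are at most $T/\tau\le6\Delta/\epsilon$ refreshes. This gives the counts. Objective values are counted like constraint values, with $B_0$ in place of $B_c$. ∎

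### 4.2 Complexity bounds with SPIDER-type recursive estimation

Now derivative estimates are fresh only for the Slater records and at refreshes. In other iterations, a new record inherits the $G$ copies of its parent. As in SPIDER [18], each gradient copy is increased by the mean of $S$ new differences
$$\nabla F(x_i+d_i;\xi)-\nabla F(x_i;\xi).$$
The Jacobian copies are updated in the same way. We take $S=\lceil3072^q\tau^{q-1}\rceil$.

**Theorem 3** Under Assumptions 1–4, the recursive variant has the output guarantees of Theorem 2 and uses
$$O\Big(m\,r^{-q}\epsilon^{-1-q}\log\frac m{r\epsilon\delta}\Big)$$
oracle evaluations in total.

*Proof.* Let $i\in\{f,J\}$. Since $L_i\kappa\le4e_i$, Assumption 4 and Lemma 7 bound the conditional $p$th moment of an error increment by
$$2(8e_i)^pS^{1-p}\le\frac1{4\tau}(e_i/48)^p.$$
Together with (4.1), this verifies the hypothesis of Lemma 4 for a fresh estimate followed by at most $\tau$ increments.

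A working record has at most one child. Every estimate therefore lies on a line of descent that starts in one of two ways:

- at a specified Slater record and a specified iteration;
- at a specified working slot and a specified refresh.

If such a line is never created, or is discarded, set its missing increments to zero. Whether it continues is decided before the next samples are drawn. So Lemma 4 applies to each of these fixed lines at each length.

There are at most $(K+m+1)(T+1)$ lines and $\tau+1$ lengths. A union bound, including the value estimates, gives Condition 1 with probability at least $1-\delta$.

Finally, for $i\in\{f,J\}$,
$$N_i\le G\Big[\Big(K+\frac{6(m+1)\Delta}\epsilon\Big)B_i+2(m+1)TS\Big],$$
and $TS=O(r^{-q}\epsilon^{-1-q})$. The value counts are unchanged. ∎

**Discussion 1** For $p=2$ and fixed $m$ and $r$, the totals are $\tilde O(\epsilon^{-4})$ and $\tilde O(\epsilon^{-3})$. Neither result needs second derivatives, and $\nabla c$ may vanish on open sets.

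### 4.3 Lower bounds

We first show that randomization cannot be dropped from these theorems.

**Proposition 1** For each $d\ge1$ there is a family of noiseless instances with $m=2$ and $n=d+1$ that satisfy Assumptions 1–5 with absolute constants. Each has KKT points, and LICQ holds at all its feasible points. Every algorithm making $N$ queries finds a point with $\|c(x)\|<1$ with probability at most $(N+1)/(2^d-1)$ on some member of the family.

*Proof.* Let $X=\mathbb R^{1+d}$ and $f=0$. For $y^*\in\{0,1\}^d\setminus\{0\}$, put
$$\phi(y)=8\big(1-9\|y-y^*\|^2\big)_+^3,\qquad c(u,y)=(\cos u-\phi(y),\ \sin u).$$
The points $(0,0)$, $(2,0)$ and $(4,0)$ satisfy Assumption 3 with $r=0.4$. The feasible points are those with $\cos u=\phi(y)=1$. There $\nabla\phi\ne0$, so LICQ holds, and each of them is a KKT point.

The balls of radius $1/3$ about the possible $y^*$ are disjoint. Outside the true ball, $\|c\|=1$ and the oracle answers do not depend on $y^*$. Choose $y^*$ uniformly and compare with the run in which $\phi=0$. The queries and output of that run meet at most $N+1$ of the balls. ∎

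The next construction uses the probabilistic zero-chain idea of Carmon et al. [19] and Arjevani et al. [20]. Here the constraints force a constant fraction of $m-1$ independent chains to be traversed.

**Theorem 4** For each $p\in(1,2]$ there is $c_p>0$ with the following property. Let $m\ge2$, $0<r\le1$ and $0<\epsilon\le c_pr$. Consider a randomized algorithm that draws at most $N$ constraint samples and evaluates $(C,\nabla C)$ at no more than two points of $X$ per sample.

(a) If $N\le c_p\,m\,r^{-1-q}\epsilon^{-2-q}$, there is an instance, of sufficiently large dimension, on which it returns a randomized $\epsilon$-KKT pair with probability at most $1/4$. The instance has a known linear objective. It satisfies Assumptions 1–3 and 5 with $K=2m$, $\Delta=8$, and all Lipschitz and moment bounds equal to $1$.

(b) If $N\le c_p\,m\,r^{-q}\epsilon^{-1-q}$, the instance can also be chosen to satisfy Assumption 4.

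The algorithm may return any number of support points and any multiplier.

*Proof.* **Step 1: one chain.** Fix smooth nondecreasing functions $\sigma$ and $\psi$ such that

- $\sigma=0$ on $(-\infty,1]$ and $\sigma=1$ on $[2,\infty)$;
- $\psi=0$ on $(-\infty,\frac14]$, $\ \psi'=1$ on $[1,2]$, and $\psi$ is constant on $[3,\infty)$.

For $\omega\in\mathbb R^{T'}$, put $\omega_0=3$ and define
$$\Sigma_t=\sum_{i=t}^{T'}\sigma(\omega_i),\qquad \Xi_t=\big(1-\sigma(1+\Sigma_t)\big)\psi(1+\omega_t),\qquad \Theta=\sum_{t=1}^{T'}\sigma(\omega_{t-1})\Xi_t.$$

We claim that $|\Theta|$, $\|\nabla\Theta\|$ and $\|\nabla^2\Theta\|$ are at most an absolute constant $C_0$. Only indices with $\Sigma_t<1$ contribute. They form a final segment, on which $\sum_t\sigma(\omega_{t-1})\le2$. Since $\sigma\ge0$, we have $(\sigma')^2\le2\|\sigma''\|_\infty\sigma$. On this segment, therefore, $\sum_t\sigma'(\omega_{t-1})^2$ is bounded, and each $\Xi_t$ has bounded value, gradient and Hessian. This bounds $\Theta$ and $\nabla\Theta$. For a unit vector $h$, with $h_0=0$,
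$$h^\top\nabla^2\Theta\,h=\sum_t\Big[\sigma''(\omega_{t-1})h_{t-1}^2\Xi_t+2\sigma'(\omega_{t-1})h_{t-1}\nabla\Xi_t^\top h+\sigma(\omega_{t-1})h^\top\nabla^2\Xi_th\Big].$$
All three sums are bounded, the second by the Cauchy–Schwarz inequality. This proves the claim.

Let $\Psi=(C_0+1)\sum_{t=1}^{T'}\psi(\omega_t)$ and $\Gamma=\Psi+\Theta\ge0$. Each $\partial_t\Gamma$ is bounded and vanishes for $\omega_t\ge3$. Hence $\omega^\top\nabla\Gamma\le C_1T'$ for $\omega\ge0$, with an absolute constant $C_1\ge1$. Moreover,
$$\omega\ge0,\ \ \omega_{T'}<1\quad\Longrightarrow\quad\text{some }t\text{ has }\omega_t\le2\text{ and }\partial_t\Gamma\ge1.\tag{4.2}$$
Indeed, if some $\omega_t\in[1,2]$, that index works. Otherwise, let $t-1$ be the last index with $\omega_{t-1}>2$. Then $\omega_t<1$ and $\Theta=\psi(1+\omega_t)$ near $\omega$, so $\partial_t\Gamma\ge1$.

**Step 2: the instance.** Let $m'=m-1$. The vector $y$ has a block in $\mathbb R^d$ for each pair $(j,t)$ with $j\le m'$ and $t\le T'$. In each block, choose one coordinate, its *key*, independently and uniformly. Let $\omega_t^j$ be the value of that coordinate. For $j=1,\dots,m'$, define
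$$\alpha_j(u)=1-\sigma(|u/D-10j|),\qquad\bar\alpha_j(u)=1-\sigma(|u/D-10j|/2),\qquad\vartheta(y)=1-\sigma(\|y\|/R).$$
The $\bar\alpha_j$ have disjoint closed supports, and $\bar\alpha_j=1$ wherever $\alpha_j>0$. For $\zeta\sim\text{Bernoulli}(\theta)$, set
$$H(u,y;\zeta)=\tfrac18\|y\|^2-\vartheta(y)\sum_j\bar\alpha_j(u)\Big[\Psi(\omega^j)+\frac\zeta\theta\Theta(\omega^j)\Big],$$
and write $H(u,y)$ for its mean.

The value, gradient and Hessian of $\Gamma$ are $O(T')$, $O(\sqrt{T'})$ and $O(1)$. So there is an absolute constant $C_2\ge1$ such that, whenever $R\ge\sqrt{T'}$ and $D\ge T'$:

- $H\ge-C_2T'$, $\ H(u,0)\le0$ and $\|\nabla^2H\|\le C_2$;
- $H(\cdot;\zeta)-H$ equals $1-\zeta/\theta$ times a function whose value, gradient and Hessian are bounded by $C_2$.

Put $a=128\epsilon$, and take $c_p$ small enough that $4C_2a\le1$ and $\epsilon\le r/8$. Let $s=4C_2ra$ in case (a) and $s=1$ in case (b). Choose
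$$\theta=(4C_2ra)^q,\qquad T'=\Big\lfloor\frac1{C_2as}\Big\rfloor,\qquad R=\max\{\sqrt{8C_1T'},\,4,\,1/s\}.$$
The decision variable is $x=(su,sy,v)$, with $u\ge0$, $y\ge0$ and $0\le v\le8$. Define
$$f=v,\qquad C_j=2m'\alpha_j(u)-1\quad(j\le m'),\qquad C_m=r\big(as\,H(u,y;\zeta)+4-v\big).$$

We check the assumptions.

- The gradient of $c_m$ has Lipschitz constant at most $raC_2/s\le1/4$. For large $D$, the other columns of $\nabla c$ together contribute at most $1/4$ in Frobenius norm.
- We have $\|1-\zeta/\theta\|_{L^p}\le2\theta^{-1/q}=1/(2C_2ra)$. So the value and Jacobian errors have $L^p$ norms at most $s/2$ and $1/2$.
- When $s=1$, the Jacobian error is also $\frac12$-Lipschitz in $L^p$. This gives Assumption 4.
- Take as Slater points those with $u=10jD$ for $j=0,\dots,m'$, with $y=0$ and with $v\in\{0,8\}$. Mixing over $j$ gives every $b\in\mathbb R^{m'}$ with $b_j\ge-1$ and $\sum_jb_j\le m'$, hence the unit ball. Since $asH(u,0)\in[-1,0]$, mixing over $v$ then gives every last coordinate in $[-r,r]$.

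**Step 3: what a solution must do.** Let $(\pi,\lambda)$ be a randomized $\epsilon$-KKT pair. Feasibility and $asH\ge-1$ give
$$\pi(\alpha_j>0)\ge\frac1{4m'}\quad(j\le m'),\qquad\mathbb E_\pi v\ge\frac52.\tag{4.3}$$

Because $X$ is a box, the gap is a sum of nonnegative coordinate terms. Suppose $r\lambda_m\le1/2$. Then $\partial_v\mathcal L\ge1/2$, and the $v$-coordinate alone gives
$$\operatorname{res}\ge\tfrac12\min\{1,v\}\ge v/16.$$
By (4.3) the mean residual would exceed $\epsilon$. Thus $r\lambda_m>1/2$, and the $y$-coordinates give
$$\operatorname{res}(x,\lambda)\ge\frac a2\inf_{\mu\ge0}\big\{\|\nabla_yH-\mu\|+s\,\mu^\top y\big\}.$$

Suppose $\alpha_j(u)>0$. The infimum is at least $1/2$ in each of two cases.

- If $\|y\|\le R$ and $\omega_{T'}^j<1$, then (4.2) gives a coordinate of $\nabla_yH$ that is at most $2/4-1=-1/2$.
- If $\|y\|>R$, then $y^\top\nabla\vartheta\le0$ gives $y^\top\nabla_yH\ge\|y\|^2/4-C_1T'\ge\|y\|^2/8$. Since $s\ge1/\|y\|$, the infimum is at least $y^\top\nabla_yH/\|y\|\ge1/2$.

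In both cases $\operatorname{res}(x,\lambda)\ge32\epsilon$.

**Step 4: the keys stay hidden.** Run the algorithm against a simulated oracle. At a query with $\zeta=1$ and $u\in\operatorname{supp}\bar\alpha_j$, it discloses the first undisclosed key of chain $j$, if there is one. It answers every query using the function in which all still undisclosed $\omega_t^j$ are replaced by zero. Given the simulated transcript, the undisclosed keys are independent and uniform.

Call a point *lucky* if $\|y\|\le2R$ and $\omega_t^j\ge1/4$ for some key that is undisclosed when the point is chosen. At most $64R^2$ coordinates of such a $y$ are at least $1/4$. So each chosen point is lucky with probability at most $64R^2/d$.

At a query that is not lucky, the true and simulated answers agree. If $\|y\|>2R$, this holds because $\vartheta$ vanishes nearby. Otherwise, $\sigma(\omega_t^j)$ and $\psi(\omega_t^j)$ vanish nearby for all undisclosed keys. Only the first undisclosed key of the active chain can then matter. It enters through $\Theta$, so it matters only when $\zeta=1$, and in that case it is disclosed.

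Suppose $N\le m'T'/(32\theta)$. The expected number of disclosures is at most $2\theta N$. By Markov's inequality, there are fewer than $m'T'/2$ with probability at least $7/8$. For large $d$, the following therefore hold together with probability at least $3/4$:

- more than $m'/2$ chains have an undisclosed last key;
- no query is lucky, so the true and simulated runs agree;
- the output puts mass at most $1/16$ on lucky points.

If the output were then a randomized $\epsilon$-KKT pair, (4.3) and Step 3 would give residual at least $32\epsilon$ on a set of mass at least $1/8-1/16$. The mean residual would be at least $2\epsilon$, a contradiction.

Averaging over the keys gives one fixed instance with success probability at most $1/4$. Finally, $m'T'/\theta$ is of order $m\,r^{-1-q}\epsilon^{-2-q}$ in case (a) and $m\,r^{-q}\epsilon^{-1-q}$ in case (b). ∎

**Discussion 2** For constant $\delta$, Theorems 2 and 3 match Theorem 4 up to the factor $\log(m/(r\epsilon))$. This concerns the total number of samples. We do not claim that each of the three counts is separately optimal.

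## 5 Exact feasibility

In this section, Assumptions 2 and 3 hold and $\|c\|\le M_c$ on $X$ for a known $M_c$. We turn any finitely supported $\pi$ into a sampler for an exactly feasible distribution.

The tools are Bernoulli factories [21, 22, 23], the Bernoulli race [24] and random selection of a level [25]. The closest earlier use we know is the sampling of polytope vertices with prescribed unknown marginals [26]. We first replace heavy-tailed observations by bounded unbiased ones.

**Lemma 5** Let $Y$ be a random vector with $\mathbb E\|Y\|^p\le1$, and let $j_0\in\{0,1,\dots,\infty\}$. There is a procedure that uses a random number $N$ of copies of $Y$ and returns $\hat Y$ such that, for all $k\ge1$,
$$\|\hat Y\|\le C_p,\qquad \mathbb E\hat Y=\mathbb E\big[Y\,\mathbb I\{\|Y\|\le2^{j_0}\}\big],\qquad\mathbb E\min\{N,k\}\le C_p\min\{2^{j_0},k^{1/p}\}.$$
The constant $C_p$ depends only on $p$.

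*Proof.* Let $A_0=\{\|Y\|\le1\}$ and $A_j=\{2^{j-1}<\|Y\|\le2^j\}$ for $j\ge1$. Put $b_j=2^{(j-1)p-1}$. By Markov's inequality, $b_j\mathbb P(A_j)\le1/2$.

Generate a coin with success probability $b_j\mathbb P(A_j)$. Use thinning if $b_j\le1$ and Lemma 8 otherwise. On success, draw copies of $Y$ until one lies in $A_j$, and call it $Y_j$. On failure, set $Y_j=0$. Then $\mathbb EY_j=b_j\mathbb E[Y\mathbb I_{A_j}]$ and $\|Y_j\|\le2^j$. The expected cost is at most $1+20b_j$.

Choose $j\ge0$ with probability $\rho_j=(1-2^{1-p})2^{-j(p-1)}$. Return $Y_j/(\rho_jb_j)$ if $j\le j_0$, and zero otherwise. The mean is as stated, and the norm is at most $2^{p+1}/(1-2^{1-p})$. Finally,
$$\mathbb E\min\{N,k\}\le\sum_{j\le j_0}\rho_j\min\{21\cdot2^{jp},k\}.$$
Splitting this sum at $2^{jp}=k$ gives the bound. ∎

**Theorem 5** Let $\epsilon>0$ and $0\le\beta\le r/2$. There is a procedure that, given a finitely supported $\pi$, draws a point with law $\hat\pi=(1-\eta)\pi+\eta\pi_Z$, where $\pi_Z$ is supported on the Slater points and
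$$\|\mathbb E_{\hat\pi}c\|\le\beta,\qquad\eta\le\frac{2(\|\mathbb E_\pi c\|+\beta)}r+\epsilon.$$
The number $N$ of constraint-value samples per draw satisfies
$$\mathbb E\min\{N,k\}\le C_*\min\{\beta^{-1/(p-1)},k^{1/p}\}\quad\text{for all }k\ge1,$$
where $C_*$ depends only on $p,m,K,r,M_c,V_c$ and $\epsilon$. For $\beta=0$, the law $\hat\pi$ is exactly feasible and $N$ is finite almost surely.

*Proof.* *The unknown matrix.* Put $M=M_c+V_c$. Consider the $K+1$ random vectors $C(x;\zeta)$ with $x\sim\pi$, and $C(z_j;\zeta)$ for $j\le K$. Each has $L^p$ norm at most $M$.

Take the least $j_0$ with $M2^{-j_0(p-1)}\le\beta$, and take $j_0=\infty$ if $\beta=0$. Let $a_0,\dots,a_K$ be the means of these vectors after values of norm above $M2^{j_0}$ are replaced by zero. Each is within $\beta$ of the true mean. By (1.4), the matrix $A=[a_0,\dots,a_K]$ lies in the compact set
$$\mathcal D=\big\{A:\ \|a_j\|\le M\text{ for all }j,\ \ \mathbb B(r/2)\subseteq\operatorname{conv}\{a_1,\dots,a_K\}\big\}.$$

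*Polynomial weights.* Call $w\in\mathbb R^{K+1}$ admissible for $A$ if
$$Aw=0,\qquad w>0,\qquad\sum_{j\ge1}w_j<\Big(\frac{2\|a_0\|}r+\epsilon\Big)w_0.$$
Every $A\in\mathcal D$ has an admissible vector. Take $w_0=1$ and cancel $a_0$ with nonnegative weights of total $2\|a_0\|/r$. Then add a small multiple of a strictly positive combination of $a_1,\dots,a_K$ that sums to zero. Such a combination exists because $0$ is interior to their convex hull.

Matrices in $\mathcal D$ have rank $m$, so the projector $\Pi_A$ onto $\ker A$ is continuous on $\mathcal D$. If $w$ is admissible for $A$, then $\Pi_{A'}w$ is admissible for all nearby $A'$. Admissible vectors form a convex set. A partition of unity therefore gives a continuous map $v$ such that $\Pi_Av(A)$ is admissible throughout $\mathcal D$.

The inequalities are strict and $\mathcal D$ is compact. By the Stone–Weierstrass theorem, we may thus take $v$ polynomial. Then
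$$W(A):=\det(AA^\top)\,\Pi_Av(A)$$
is polynomial by the adjugate formula, and it is admissible. On $\mathcal D$ its entries are at least some $w_{\min}>0$.

*Sampling.* In each monomial of $W_j$, replace every factor by an independent estimate from Lemma 5, scaled by $M$. This gives an unbiased estimate of $W_j(A)$, bounded in absolute value by a known constant $\bar W>w_{\min}$. From it we obtain a coin with success probability $(1-W_j(A)/\bar W)/2$. Double this probability by Lemma 8, with slack $w_{\min}/\bar W$, and take the complement. The new coin has success probability $W_j(A)/\bar W$.

Repeatedly choose $j\in\{0,\dots,K\}$ uniformly and flip its coin, until the first success. The accepted index has probability proportional to $W_j(A)$. Return a draw from $\pi$ if $j=0$, and return $z_j$ otherwise. Admissibility gives both claims about $\hat\pi$.

*Cost.* The number $\nu$ of calls to Lemma 5 has mean bounded uniformly over $\mathcal D$. If call $i$ costs $N_i$, then $\min\{N,k\}\le\sum_{i\le\nu}\min\{N_i,k\}$. Whether call $i$ occurs is determined before it starts. Conditioning on the past and applying Lemma 5 gives the stated bound. In particular, $\mathbb P(N>k)\le C_*k^{-1/q}\to0$. ∎

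**Remark 2** Apply Theorem 5 with $\beta=0$ to a randomized $\epsilon$-KKT pair $(\pi,\lambda)$. Then $\mathbb E_{\hat\pi}c=0$ and
$$\mathbb E_{\hat\pi}\operatorname{res}(\cdot,\lambda)\le\epsilon+\Big(1+\frac2r\Big)\epsilon\,\max_j\operatorname{res}(z_j,\lambda).$$
Exact feasibility holds for every input $\pi$, including the output of an inaccurate run of Algorithm 1.

**Theorem 6** Suppose a procedure halts almost surely and returns $\hat x$ with $|\mathbb Ec(\hat x)|\le\beta$ on every instance with $n=m=1$, $r=1/2$, $L_J=1$ and $M_c=V_c=2$. Then, on one such instance, its sample count satisfies
$$\mathbb E\min\{N,k\}\ge\tfrac14k^{1/p}\quad\text{for all finite }k\text{ with }3^q\le k\le(4\beta)^{-q}.$$
Hence $\mathbb EN\ge\frac14(4\beta)^{-1/(p-1)}$ if $0<\beta\le1/12$, and $\mathbb EN=\infty$ if $\beta=0$.

*Proof.* Let $X=\mathbb R_{\ge0}$, $f=0$ and $C(x;\zeta)=\cos x+\zeta$, with Slater points $0$ and $3$. In instance 0, let $\zeta=0$. In instance 1, let $\zeta=k^{1/p}$ with probability $1/k$ and $\zeta=0$ otherwise, so that $\mathbb E\zeta=k^{-1/q}\le1/3$. Both instances belong to the class. The guarantee implies
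$$|\mathbb E_0\cos\hat x-\mathbb E_1\cos\hat x|\ge k^{-1/q}-2\beta\ge\tfrac12k^{-1/q}.$$

Couple the two runs, and let $N$ be the sample count on instance 0. They agree unless one of the first $N$ samples of instance 1 is nonzero. This has probability at most $\mathbb E_0\min\{N,k\}/k$. The left-hand side above is therefore at most $2\,\mathbb E_0\min\{N,k\}/k$. Rearranging proves the claim on instance 0, which does not depend on $k$. ∎

## 6 Conclusion

For randomized solutions of smooth nonconvex problems with heavy-tailed oracles, given Slater points replace every regularity assumption along the iterates. The dependence on $\epsilon$ is that of unconstrained optimization up to a logarithm. In the model of Theorem 4, the dependence on $m$ and $r$ is optimal as well. For bounded constraint functions, one can also draw from an exactly feasible distribution, with infinite expected cost in the worst case.

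These results do not give a single feasible point, and Proposition 1 shows that our assumptions do not allow one to be found efficiently. Stationarity is guaranteed on average over the support, not at each support point. We have no polynomial bound on the constant $C_*$ in Theorem 5, and we have not tested the methods numerically.

## A Technical Lemmas

**Lemma 6** For $x\in X$, $g\in\mathbb R^n$ and $\kappa>0$,
$$\max\{-g^\top d:\ d\in\mathbb B(\kappa)\cap(X-x)\}=\min_\mu\{\kappa\|g-\mu\|+\operatorname{gap}(x,\mu)\}.$$

*Proof.* The relative interiors of the two sets meet. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained [27, Section 16]. ∎

**Lemma 7** Let $p\in(1,2]$, let $a$ be a fixed vector, and let $Y$ be centered. Then $\mathbb E\|a+Y\|^p\le\|a\|^p+2\,\mathbb E\|Y\|^p$. Consequently, the mean of $B$ independent copies of $Y$ has $p$th moment at most $2B^{1-p}\,\mathbb E\|Y\|^p$.

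*Proof.* By [28],
$$\|a+y\|^p\le\|a\|^p+p\|a\|^{p-2}a^\top y+2^{2-p}\|y\|^p,$$
where the middle term is zero if $a=0$. Take expectations, and then use induction on $B$. ∎

**Lemma 8 (Huber [23])** Let $b>1$ and $\varsigma\in(0,1)$ be known. Given independent coins with unknown success probability $\theta$ satisfying $b\theta\le1-\varsigma$, one can generate a coin with success probability exactly $b\theta$. The expected number of input coins is at most $9.5\,b/\varsigma$.
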